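# SHARP DIMENSION-FREE ESTIMATES FOR THE COLLATZ BOUNDS OF A NONNEGATIVE TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Ng, Qi, and Zhou encloses the largest eigenvalue of an irreducible nonnegative tensor between two monotone sequences. We determine the worst-case speed of these sequences when the diagonal entries are positive, as they are after the usual shift. The main result is an entropy inequality that compares the $k$th bounds with the Collatz bounds of an arbitrary positive vector. It requires no irreducibility and involves neither the dimension nor a spectral gap. Fix the spectral radius and a smaller positive lower bound for the diagonal, and suppose that a positive eigenvector lies within scaled Hilbert distance $D$ of the starting vector. Then the worst-case error of each bound has exact order $\min\{D,\sqrt D\}/\sqrt k$, once $k$ exceeds a constant multiple of $(1+D)\log(2+D)$. We also give explicit estimates for the shifted method: for both bounds on irreducible tensors, and for the upper bound on symmetric and on arbitrary nonnegative tensors.

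**Key words.** spectral radius, nonnegative tensor, Collatz bounds, rate of convergence, relative entropy

**AMS subject classifications.** 15A18, 15A69, 65F15

## 1. Introduction

Let $\mathcal A=(A_{i_1i_2\dots i_m})$, $1\le i_1,\dots,i_m\le n$, be a real tensor of order $m\ge2$ and dimension $n$. It is nonnegative if all its entries are nonnegative, and symmetric if they are invariant under permutations of the indices. For a vector $x$, write $x^{[\alpha]}=(x_i^\alpha)$ and

$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^nA_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$

**DEFINITION 1.1.** A complex number $\lambda$ is an *eigenvalue* of $\mathcal A$, with eigenvector $x\ne0$, if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$. The largest modulus of an eigenvalue is denoted by $\rho(\mathcal A)$. The tensor is *irreducible* if, for every nonempty proper index set $I$, some entry with $i_1\in I$ and $i_2,\dots,i_m\notin I$ is nonzero.

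The Collatz bounds of a positive vector $z$ are

$$\underline\lambda(z)=\min_i\frac{(\mathcal Az^{m-1})_i}{z_i^{m-1}},\qquad \bar\lambda(z)=\max_i\frac{(\mathcal Az^{m-1})_i}{z_i^{m-1}}.$$

**THEOREM 1.2** (see [2] and [5, section 2.2]). *If $\mathcal A$ is nonnegative, then $\rho(\mathcal A)$ is an eigenvalue and $\rho(\mathcal A)=\inf_{z>0}\bar\lambda(z)$. If $\mathcal A\ne0$ is also irreducible, then $\rho(\mathcal A)$ is positive and has a positive eigenvector.*

Ng, Qi, and Zhou [15] extended the matrix method of Collatz by setting, for $x^{(0)}>0$,

$$x^{(k+1)}=\frac{(\mathcal A(x^{(k)})^{m-1})^{[\frac1{m-1}]}}{\|(\mathcal A(x^{(k)})^{m-1})^{[\frac1{m-1}]}\|},\qquad \underline\lambda_k=\underline\lambda(x^{(k)}),\qquad\bar\lambda_k=\bar\lambda(x^{(k)}).\tag{1.1}$$

**THEOREM 1.3** (see [15, Theorem 2.4]). *If $\mathcal A$ is nonnegative and irreducible, then $\underline\lambda_k\le\underline\lambda_{k+1}\le\rho(\mathcal A)\le\bar\lambda_{k+1}\le\bar\lambda_k$.*

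This theorem does not say whether the bounds meet. Chang, Pearson, and Zhang [3] proved that they do for primitive tensors. Liu, Zhou, and Ibrahim [14] obtained convergence for all irreducible tensors by adding a positive constant to the diagonal. Linear convergence holds for weakly primitive tensors [6, 11] and, by a theorem of Lins [12], whenever the iterates converge to a positive eigenvector. Explicit contraction factors were given in [18, 19] under positivity assumptions on the entries $A_{ij\dots j}$. All these rates depend on how strongly the indices are coupled, and they can degenerate as the tensor approaches a reducible one.

We prove a quantitative form of Theorem 1.3 that does not use the strength of this coupling. Suppose that all diagonal entries $A_{ii\dots i}$ are at least $\sigma>0$, and use the scaled Hilbert distance

$$\delta(x,z)=(m-1)\log\frac{\max_i(x_i/z_i)}{\min_i(x_i/z_i)}.$$

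Theorem 2.4 compares the bounds in (1.1) with those of any vector $z>0$ such that $\delta(x^{(0)},z)\le D$. The loss, measured by a relative entropy, is at most $\min\{D,D^2/8\}/(k+1)$. For the upper bound this exact form requires a condition on $\bar\lambda_0$, and we give further estimates that do not.

Now let $z$ be an eigenvector and let $\rho=\rho(\mathcal A)>\sigma$. We show that the worst-case error of each bound, over all dimensions and all such starting vectors, is

$$(1+o(1))\,\rho\sqrt{\frac{2(\rho-\sigma)D}{\sigma k}}\qquad\text{as }D\to\infty\text{ and }\frac{k}{D\log D}\to\infty .$$

The closest dimension-free result known to us is the $O(D/\sqrt k)$ bound for Krasnosel'skii–Mann iterations [1, 4]. It applies to a different method, in which consecutive vectors are averaged geometrically, as in [7]. We show that the linear dependence on $D$ is unavoidable for that method, so a diagonal shift is better by a factor of order $\sqrt D$ when $D$ is large. Our subject is the sequence (1.1) itself. Anchored iterations [16], Newton–Noda iterations [13], and geometric programming [5] have a better dependence on the accuracy, but they generate other sequences.

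The proof is modeled on Hamilton's estimate for the heat equation [8], which bounds a logarithmic gradient by a logarithmic oscillation divided by time. For $m=2$ the entropy inequality can also be derived from the binomial expansion of $(\sigma I+B)^k$. There is no such expansion for $m>2$. We use instead two standard properties of the iteration map: it is concave in $x^{[m-1]}$, and it is convex in logarithmic coordinates (see, e.g., [12] for the latter).

Section 2 contains the entropy inequality. In section 3 we construct examples that show its sharpness. Section 4 gives estimates in terms of the data alone, and section 5 closes with two open questions.

## 2. An entropy inequality

Throughout this section, $\mathcal A$ is nonnegative and $A_{ii\dots i}\ge\sigma>0$ for every $i$. Functions, quotients, and inequalities of vectors are taken componentwise. We begin with notation and three lemmas.

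For $\lambda\ge\sigma$ and $\mu>\sigma$, let

$$K(\lambda,\mu)=\log\frac\mu\lambda+\Big(1-\frac\sigma\lambda\Big)\log\frac{\lambda-\sigma}{\mu-\sigma},\tag{2.1}$$

where $0\log0=0$, and put $K(\sigma,\sigma)=0$. This is the relative entropy of the Bernoulli distribution with parameter $\sigma/\lambda$ with respect to the one with parameter $\sigma/\mu$. Hence $K$ is a convex function of $\sigma/\lambda$, it vanishes for $\lambda=\mu$, and Pinsker's inequality gives

$$K(\lambda,\mu)\ge2\sigma^2\Big(\frac1\lambda-\frac1\mu\Big)^2.\tag{2.2}$$

Also,

$$\frac{\partial K}{\partial\lambda}=\frac\sigma{\lambda^2}\log\frac{\lambda-\sigma}{\mu-\sigma},\qquad\frac{\partial K}{\partial\mu}=\frac{\sigma(\mu-\lambda)}{\lambda\mu(\mu-\sigma)}.\tag{2.3}$$

Thus $K$ increases when either argument moves away from the other.

For $p=x^{[m-1]}>0$, define $F(p)=\mathcal Ax^{m-1}$ and $r(p)=F(p)/p$. Then

$$F_i(p)=\sigma p_i+G_i(p),\qquad G_i(p)=\sum_{\tau\in T_i}c_\tau p^{\alpha_\tau}.$$

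Here $T_i$ is a finite, possibly empty, set, $c_\tau>0$, each $\alpha_\tau$ is a probability vector, and $p^\alpha=\prod_jp_j^{\alpha_j}$. Define the row-stochastic matrix $P(p)$ by

$$(P(p)v)_i=\frac1{F_i(p)}\Big(\sigma p_iv_i+\sum_{\tau\in T_i}c_\tau p^{\alpha_\tau}\,\alpha_\tau^Tv\Big).$$

**LEMMA 2.1.** *Let $p,q>0$, $w=\log(p/q)$, $w^+=\log(F(p)/F(q))$, and $P=P(p)$. Then*

$$e^{-w^+}\le Pe^{-w},\qquad w^+\le Pw-K(r(p),r(q)).\tag{2.4}$$

*In particular, $\min_jw_j\le w_i^+\le\max_jw_j$ for every $i$.*

*Proof.* We have

$$F_i(q)=\sigma p_ie^{-w_i}+\sum_{\tau\in T_i}c_\tau p^{\alpha_\tau}e^{-\alpha_\tau^Tw}.$$

Since $e^{-\alpha_\tau^Tw}\le\alpha_\tau^Te^{-w}$, the first inequality follows.

If $T_i$ is empty, both sides of the second inequality equal $w_i$ in row $i$. Otherwise put $\lambda=r_i(p)>\sigma$, $\mu=r_i(q)>\sigma$, and $\pi_\tau=c_\tau p^{\alpha_\tau}/G_i(p)$. By Jensen's inequality,

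$$\sum_\tau\pi_\tau\alpha_\tau^Tw\ge-\log\sum_\tau\pi_\tau e^{-\alpha_\tau^Tw}=\log\frac{G_i(p)}{G_i(q)}=w_i+\log\frac{\lambda-\sigma}{\mu-\sigma}.$$

Therefore

$$(Pw)_i=\frac\sigma\lambda w_i+\Big(1-\frac\sigma\lambda\Big)\sum_\tau\pi_\tau\alpha_\tau^Tw\ge w_i+\Big(1-\frac\sigma\lambda\Big)\log\frac{\lambda-\sigma}{\mu-\sigma}.$$

Subtracting $w_i^+=w_i+\log(\lambda/\mu)$ gives the second inequality. The last assertion follows from (2.4) and $K\ge0$. $\square$

Let $\eta(0)=0$, and for $D>0$ let

$$\eta(D)=h-1-\log h,\qquad h=\frac D{1-e^{-D}}.$$

The number $e^{\eta(D)}$ is Specht's ratio, and the next lemma is classical [17].

**LEMMA 2.2.** *If a random variable $W$ takes values in $[0,D]$, then $EW+\log Ee^{-W}\le\eta(D)$. Moreover, $\eta(D)\le\min\{D,D^2/8\}$.*

*Proof.* Assume $D>0$ and put $\xi=Ee^{-W}$. Concavity gives $t\le h(1-e^{-t})$ on $[0,D]$. Hence

$$EW+\log\xi\le h(1-\xi)+\log\xi\le h-1-\log h.$$

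Equality holds when $W\in\{0,D\}$ and $\xi=1/h$. Hoeffding's lemma [9], which states that $\log Ee^{-(W-EW)}\le D^2/8$, therefore gives $\eta(D)\le D^2/8$. Finally, $1\le h\le1+D$ gives $\eta(D)\le D$. $\square$

The normalization in (1.1) does not affect the bounds. We may therefore work with

$$p^{(0)}=(x^{(0)})^{[m-1]},\qquad p^{(k+1)}=F(p^{(k)}),\qquad r^{(k)}=r(p^{(k)}).$$

The extreme components of $r^{(k)}$ are $\underline\lambda_k$ and $\bar\lambda_k$. For $-1\le j<k$, define the stochastic matrices

$$\Pi_{k,j}=P(p^{(k)})P(p^{(k-1)})\cdots P(p^{(j+1)}),$$

and let $\Pi_{k,k}$ be the identity. Given a second positive vector $z$, put $q^{(0)}=z^{[m-1]}$, $q^{(k+1)}=F(q^{(k)})$, and $s^{(k)}=r(q^{(k)})$. The next lemma shows that the same matrices control both the evolution of the ratios and the comparison between the two orbits.

**LEMMA 2.3.** *For $0\le j\le k$,*

$$\frac1{r^{(k)}}\le\Pi_{k,j}\frac1{r^{(j)}},\qquad\log r^{(k)}\le\Pi_{k,j}\log r^{(j)}.\tag{2.5}$$

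*If $\delta(x^{(0)},z)\le D$, then in every component*

$$\sum_{j=0}^k\Pi_{k,j}K(r^{(j)},s^{(j)})\le\eta(D).\tag{2.6}$$

*Proof.* Apply Lemma 2.1 to the pair $(p^{(k)},p^{(k-1)})$. Here $w=\log r^{(k-1)}$ and $w^+=\log r^{(k)}$, so we obtain (2.5) for $j=k-1$. The general case follows by induction.

Next put $w^{(k)}=\log(p^{(k)}/q^{(k)})$, and scale $z$ so that $0\le w^{(0)}\le D$. Applying Lemma 2.1 to the pairs $(p^{(j)},q^{(j)})$, $0\le j\le k$, gives

$$w^{(k+1)}\le\Pi_{k,-1}w^{(0)}-\sum_{j=0}^k\Pi_{k,j}K(r^{(j)},s^{(j)}),\qquad e^{-w^{(k+1)}}\le\Pi_{k,-1}e^{-w^{(0)}}.$$

The sum in (2.6) is thus at most

$$\Pi_{k,-1}w^{(0)}+\log\big(\Pi_{k,-1}e^{-w^{(0)}}\big).$$

Now apply Lemma 2.2 to each row of $\Pi_{k,-1}$. $\square$

We come to the main result. Write $\log_+t=\max\{\log t,0\}$.

**THEOREM 2.4.** *Let $\mathcal A$ be a nonnegative tensor, not necessarily irreducible, whose diagonal entries are at least $\sigma>0$. For every $x^{(0)}>0$, the bounds (1.1) satisfy*

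$$\underline\lambda_0\le\underline\lambda_1\le\dots\le\rho(\mathcal A)\le\dots\le\bar\lambda_1\le\bar\lambda_0.$$

*Let $z>0$, $D\ge\delta(x^{(0)},z)$, and $\mu>\sigma$. Then the following hold for every $k\ge0$.*

(1) *If $\underline\lambda(z)\ge\mu$, then either $\underline\lambda_k\ge\mu$ or*

$$K(\underline\lambda_k,\mu)\le\frac{\eta(D)}{k+1}.\tag{2.7}$$

(2) *If $\bar\lambda(z)\le\mu$ and $\bar\lambda_0-\sigma\le e(\mu-\sigma)$, then either $\bar\lambda_k\le\mu$ or*

$$K(\bar\lambda_k,\mu)\le\frac{\eta(D)}{k+1}.\tag{2.8}$$

(3) *If $\bar\lambda(z)\le\mu$, then, with no condition on $\bar\lambda_0$,*

$$\log\frac{\bar\lambda_k}\mu\le\frac{\bar\lambda_0}\sigma\sqrt{\frac{\eta(D)}{2(k+1)}}.\tag{2.9}$$

*Furthermore, for every $\lambda>\mu$ and every positive integer $N\ge e\,\eta(D)/K(\lambda,\mu)$,*

$$\log_+\frac{\bar\lambda_{kN}}\lambda\le e^{-k}\log_+\frac{\bar\lambda_0}\lambda.\tag{2.10}$$

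*These statements remain valid, with the same $\mu$ and $D$, if the steps are counted from any iterate $x^{(j)}$ and $\bar\lambda_0$ is replaced by $\bar\lambda_j$.*

*Proof.* Monotonicity follows from (2.5). In Lemma 2.1, an index that maximizes $w_i$ satisfies $w_i^+\le w_i$, that is, $r_i(p)\le r_i(q)$. Hence the lower bound of any positive vector is at most the upper bound of any other. By Theorem 1.2, $\underline\lambda_k\le\rho(\mathcal A)\le\bar\lambda_k$.

By monotonicity, the iterates of $z$ satisfy the same hypothesis as $z$. By Lemma 2.1, their distance from the corresponding iterates of $x^{(0)}$ is at most $D$. Thus each estimate, once proved, can be restarted from any $x^{(j)}$.

To prove (1), define $\psi$ on $(0,1]$ by $\psi(a)=0$ for $a\le\sigma/\mu$ and $\psi(a)=K(\sigma/a,\mu)$ for $a\ge\sigma/\mu$. This function is convex and nondecreasing. Since $s^{(j)}\ge\mu$, (2.3) gives $\psi(\sigma/r^{(j)})\le K(r^{(j)},s^{(j)})$. By (2.5) and Jensen's inequality,

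$$\psi(\sigma/r^{(k)})\le\Pi_{k,j}\psi(\sigma/r^{(j)})\le\Pi_{k,j}K(r^{(j)},s^{(j)}).$$

Summing over $0\le j\le k$ and using (2.6), we get $(k+1)\psi(\sigma/\underline\lambda_k)\le\eta(D)$. This is (1).

For (2) and (3) we may assume $\bar\lambda_0>\mu$. Call a function $\varphi$ on $(-\infty,\log\bar\lambda_0]$ *admissible* if it is convex and nondecreasing, vanishes for $t\le\log\mu$, and satisfies $\varphi(t)\le K(e^t,\mu)$ for $t>\log\mu$. Since now $s^{(j)}\le\mu$, (2.3) gives $\varphi(\log r^{(j)})\le K(r^{(j)},s^{(j)})$. The second inequality in (2.5) and Jensen's inequality yield

$$\varphi(\log r^{(k)})\le\Pi_{k,j}\varphi(\log r^{(j)})\le\Pi_{k,j}K(r^{(j)},s^{(j)}).$$

Summing as before, we obtain, for every admissible $\varphi$,

$$(k+1)\,\varphi(\log\bar\lambda_k)\le\eta(D).\tag{2.11}$$

We make three choices of $\varphi$. First, with $\nu=e^t$, (2.3) gives

$$\frac d{dt}K(e^t,\mu)=\frac\sigma\nu\log\frac{\nu-\sigma}{\mu-\sigma},\qquad\frac{d^2}{dt^2}K(e^t,\mu)=\frac\sigma\nu\Big(\frac\nu{\nu-\sigma}-\log\frac{\nu-\sigma}{\mu-\sigma}\Big).$$

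Under the hypothesis of (2), both derivatives are nonnegative for $\mu\le\nu\le\bar\lambda_0$. So $K(e^t,\mu)$, extended by zero to $t\le\log\mu$, is admissible. This proves (2.8).

Second, for $\mu\le\nu\le\bar\lambda_0$ we have $1/\mu-1/\nu\ge\log(\nu/\mu)/\bar\lambda_0$. By (2.2),

$$\varphi(t)=2(\sigma/\bar\lambda_0)^2\max\{t-\log\mu,0\}^2$$

is admissible. This proves (2.9).

Third, (2.10) is trivial unless $\bar\lambda_0>\lambda$. In that case

$$\varphi(t)=K(\lambda,\mu)\,\frac{\max\{t-\log\lambda,0\}}{\log(\bar\lambda_0/\lambda)}$$

is admissible, because $K(\cdot,\mu)$ increases on $[\mu,\infty)$. Taking $k=N$ in (2.11) gives $\log_+(\bar\lambda_N/\lambda)\le e^{-1}\log_+(\bar\lambda_0/\lambda)$. Restarting every $N$ steps proves (2.10). $\square$

The theorem applies to every nonnegative tensor through the shifted method of [14]. Let $\mathcal I$ be the diagonal tensor with unit diagonal entries. By Theorem 1.2, $\rho(\mathcal B+\sigma\mathcal I)=\rho(\mathcal B)+\sigma$.

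**ALGORITHM 2.1** (see [14, 15]).

**Step 0.** Given a nonnegative tensor $\mathcal B$, choose $\sigma>0$ and $x^{(0)}>0$. Put $\mathcal A=\mathcal B+\sigma\mathcal I$ and $k=0$.

**Step 1.** Evaluate $\underline\lambda_k$, $\bar\lambda_k$, and $x^{(k+1)}$ from (1.1).

**Step 2.** Report the enclosure $[\underline\lambda_k-\sigma,\bar\lambda_k-\sigma]$ of $\rho(\mathcal B)$. Increase $k$ by one and repeat Step 1.

**THEOREM 2.5.** *Let $\mathcal A$ be as in Theorem 2.4, for instance as in Algorithm 2.1, and let $\rho=\rho(\mathcal A)$. Then $\bar\lambda_k\to\rho$ and $\underline\lambda_k\to\sup_{z>0}\underline\lambda(z)$.*

*Suppose further that $\rho>\sigma$ and that $\mathcal A$ has a positive eigenvector $z$ with $\delta(x^{(0)},z)\le D$. Then, for all $k\ge0$,*

$$K(\underline\lambda_k,\rho)\le\frac{\eta(D)}{k+1},\qquad\log\frac{\bar\lambda_k}{\underline\lambda_k}\le\frac{\bar\lambda_0}\sigma\sqrt{\frac{2\eta(D)}{k+1}}.\tag{2.12}$$

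*There is also an integer $k_0\le C(1+D)\log(2+D)$, with $C$ depending only on $\rho/\sigma$, such that for all $k\ge k_0$,*

$$\bar\lambda_k\le\sigma+e(\rho-\sigma),\qquad K(\bar\lambda_k,\rho)\le\frac{\eta(D)}{k-k_0+1}.\tag{2.13}$$

*Proof.* For each $\mu>\rho$, Theorem 1.2 provides $z>0$ with $\bar\lambda(z)\le\mu$. By (2.9), $\lim\bar\lambda_k\le\mu$. Likewise, (2.7) gives $\lim\underline\lambda_k\ge\underline\lambda(z)$ whenever $\underline\lambda(z)>\sigma$, and this is trivial when $\underline\lambda(z)=\sigma$. Both limits follow.

A positive eigenvector satisfies $\underline\lambda(z)=\bar\lambda(z)=\rho$, so we may take $\mu=\rho$. The first inequality in (2.12) is then (2.7). Combined with (2.2), it gives

$$\log\frac\rho{\underline\lambda_k}\le\frac\rho{\underline\lambda_k}-1\le\frac\rho\sigma\sqrt{\frac{\eta(D)}{2(k+1)}}.$$

Adding (2.9) and using $\rho\le\bar\lambda_0$ proves the second inequality.

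Finally, Lemma 2.1 gives $\log(\bar\lambda_0/\rho)\le D$. Put $\lambda'=\sigma+2(\rho-\sigma)$ and $\lambda''=\sigma+e(\rho-\sigma)$. Let $N=1+\lfloor eD/K(\lambda',\rho)\rfloor$, and let $j$ be the least nonnegative integer with $e^{-j}D\le\log(\lambda''/\lambda')$. By (2.10), $\bar\lambda_{jN}\le\lambda''$. Take $k_0=jN$ and apply Theorem 2.4(2) from $x^{(k_0)}$. $\square$

## 3. Worst-case examples

In this section we show that one family of irreducible tensors attains the estimates of section 2. Fix $m\ge2$ and $0<\sigma<\rho$, and put $c=\rho-\sigma$.

*Example 1.* Given $k\ge1$, let $n=k+2$ and label the indices $0,\dots,k+1$ modulo $n$. Set

$$A_{ii\dots i}=\sigma,\qquad A_{i,i+1,\dots,i+1}=c,$$

and let all other entries vanish. This tensor is irreducible, and $\mathbf 1=(1,\dots,1)^T$ is an eigenvector for $\rho$.

Here $F_i(p)=\sigma p_i+cp_{i+1}$. Write $p_j^{(0)}=f(j)$, and let $J$ be binomial with parameters $k$ and $c/\rho$. Then $p_i^{(k)}=\rho^kEf(i+J)$ for $i=0,1$. Consequently,

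$$r_0^{(k)}-\rho=c\,\frac{E[f(J+1)-f(J)]}{Ef(J)}.\tag{3.1}$$

With $\sigma=0$ the iteration would merely permute the ratios. Some assumption such as the positive diagonal is therefore needed in section 2.

**LEMMA 3.1.** *Let $\lambda>\sigma$, $\lambda\ne\rho$, $\theta=\log((\lambda-\sigma)/c)$, and $t\ge2$. In Example 1 there is a starting vector such that*

$$\delta(x^{(0)},\mathbf 1)\le kK(\lambda,\rho)+2|\theta|(t\sqrt k+1)+2\log t,\qquad\frac{r_0^{(k)}-\rho}{\lambda-\rho}\ge1-\frac2{t^2}.\tag{3.2}$$

*If $\lambda>\rho$, this vector also satisfies $\bar\lambda_0\le\lambda$.*

*Proof.* Put $b=1-\sigma/\lambda$, $L=|\theta|(t\sqrt k+1)$, and $D'=kK(\lambda,\rho)+2L+2\log t$. Define

$$g(j)=e^{\theta(j-kb)-L},\qquad f(j)=\max\{e^{-D'},\min\{1,g(j)\}\}.$$

Then $\delta(x^{(0)},\mathbf 1)\le D'$. Since $Ee^{\theta J}=(\lambda/\rho)^k$ and $K(\lambda,\rho)=\log(\rho/\lambda)+b\theta$, we have

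$$Z:=Eg(J)=e^{-kK(\lambda,\rho)-L},\qquad Ef(J)\le Z+e^{-D'}\le(1+t^{-2})Z.$$

If $|j-kb|\le t\sqrt k$, then $g(j)$ and $g(j+1)$ lie in $[e^{-2L},1]$, so $f(j+1)-f(j)=(e^\theta-1)g(j)$. All other differences are zero or have the sign of $\theta$.

Reweighting the distribution of $J$ by $g/Z$ gives the binomial distribution with parameters $k$ and $b$. By Chebyshev's inequality, it assigns probability at least $1-1/(4t^2)$ to the set $|j-kb|\le t\sqrt k$. Since $c(e^\theta-1)=\lambda-\rho$, (3.1) yields

$$\frac{r_0^{(k)}-\rho}{\lambda-\rho}\ge\frac{1-1/(4t^2)}{1+t^{-2}}\ge1-\frac2{t^2}.$$

If $\theta>0$, then $f(j+1)\le e^\theta f(j)$ and $f(0)\le f(k+1)$, so $\bar\lambda_0\le\lambda$. $\square$

Keep $\lambda$ fixed, take $t=k^{1/4}$, and let $k\to\infty$. Then $D'/k\to K(\lambda,\rho)$, while the corresponding bound stays asymptotically at least $|\lambda-\rho|$ away from $\rho$. Thus (2.7) is asymptotically an equality for every $\lambda\in(\sigma,\rho)$, and so is (2.8) for every $\lambda\in(\rho,\sigma+ec]$.

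Let $W^+(k,D)$ and $W^-(k,D)$ be the suprema of $\bar\lambda_k-\rho$ and $\rho-\underline\lambda_k$. They are taken over all dimensions, all nonnegative tensors of order $m$ with diagonal entries at least $\sigma$ and spectral radius $\rho$, and all starting vectors within $\delta$-distance $D$ of a positive eigenvector.

**THEOREM 3.2.** *There are positive constants $c_1,c_2,c_3$, depending only on $\sigma$ and $\rho$, such that for $D>0$ and $k\ge c_3(1+D)\log(2+D)$,*

$$c_1\frac{\min\{D,\sqrt D\}}{\sqrt k}\le W^\pm(k,D)\le c_2\frac{\min\{D,\sqrt D\}}{\sqrt k}.\tag{3.3}$$

*If $D\to\infty$ and $k/(D\log D)\to\infty$, then*

$$W^\pm(k,D)=(1+o(1))\,\rho\sqrt{\frac{2(\rho-\sigma)D}{\sigma k}}.\tag{3.4}$$

*Both statements remain true if the suprema are restricted to irreducible tensors.*

*Proof.* Choose $c_3$ so that $k\ge\max\{2k_0,D,1\}$. The upper estimate in (3.3) follows from (2.12), (2.13), (2.2), and Lemma 2.2.

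For the lower estimate we use Example 1. Suppose first that $D\le4$, and let $j_*$ be a mode of $J$. With probability at least $3/4$, $J$ lies within $\sqrt k$ of its mean. This range contains at most $3\sqrt k$ integers, so $\Pr(J=j_*)\ge1/(4\sqrt k)$. Let $f$ take the values $1$ and $e^D$, with a single jump between $j_*$ and $j_*+1$. Using both directions of the jump in (3.1), we get

$$W^\pm(k,D)\ge\frac{c(1-e^{-D})}{4\sqrt k}\ge\frac{c\min\{D,\sqrt D\}}{24\sqrt k}.$$

Suppose next that $4\le D\le k$. Apply Lemma 3.1 with $t=2$ and $\theta=\pm\frac16\sqrt{D/k}$. The function $\Lambda(\theta)=\log((\sigma+ce^\theta)/\rho)$ satisfies $\Lambda''\le1/4$, so

$$K(\lambda,\rho)=\theta\Lambda'(\theta)-\Lambda(\theta)\le\theta^2/8.$$

The distance in (3.2) is at most $D/288+\sqrt D+2\log2\le D$. Hence

$$W^\pm(k,D)\ge\frac c2|e^\theta-1|\ge\frac c{24}\sqrt{D/k}.$$

This proves (3.3).

By (2.3), as $\lambda\to\rho$,

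$$K(\lambda,\rho)=(1+o(1))\frac{\sigma(\lambda-\rho)^2}{2\rho^2(\rho-\sigma)}.\tag{3.5}$$

In the regime of (3.4) we have $k_0=o(k)$. The upper estimate therefore follows from (2.12), (2.13), and $\eta(D)\le D$.

For the lower estimate, fix $\varepsilon\in(0,1)$ and $t\ge2$. Choose $\lambda$ on the required side of $\rho$ with $kK(\lambda,\rho)=(1-\varepsilon)D$. Then $\lambda\to\rho$ and $|\theta|\sqrt k=O(\sqrt D)$, so the distance in (3.2) is eventually at most $D$. Thus $W^\pm\ge(1-2/t^2)|\lambda-\rho|$. Apply (3.5), and then let $\varepsilon\to0$ and $t\to\infty$. $\square$

In Algorithm 2.1 we have $\rho=\rho(\mathcal B)+\sigma$. The constant in (3.4) is smallest for the shift $\sigma=\rho(\mathcal B)$.

Geometric averaging behaves differently. Apply it to the cyclic tensor with zero diagonal and $c=1$, so that $p_i$ is replaced by $\sqrt{p_ip_{i+1}}$. After $k$ steps, the logarithm of the ratio at index $0$ is $E[\log f(J+1)-\log f(J)]$, where $J$ is binomial with parameters $k$ and $1/2$. Let $\log f$ rise linearly from $0$ to $D$ on $[k/2-\sqrt k,\,k/2+\sqrt k+1]$ and be constant on either side. By Chebyshev's inequality, this expectation is at least $D/(4\sqrt k)$. For a fixed accuracy and large $D$, geometric averaging can therefore need on the order of $D^2$ steps, whereas $O(D\log D)$ steps suffice in Theorem 2.5.

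## 4. Irreducible, symmetric, and general tensors

In this section we choose comparison vectors $z$ whose distance from the starting vector can be bounded from the data. In the second and third cases below, $z$ is not an eigenvector, and a positive eigenvector need not exist.

**COROLLARY 4.1.** *Let $\mathcal B\ne0$ be a nonnegative tensor of order $m$ and dimension $n\ge2$, and let $\Delta=\max_i(\mathcal B\mathbf 1^{m-1})_i$. Run Algorithm 2.1 with $\sigma=\Delta$ and $x^{(0)}=\mathbf 1$, and put $\rho=\rho(\mathcal B)+\Delta$.*

(1) *If $\mathcal B$ is irreducible and $a$ is its smallest positive entry, then*

$$\bar\lambda_k-\underline\lambda_k\le4\Delta\sqrt{\frac{2(n-1)\log(\Delta/a)}{k+1}}.$$

*If $B_{ij\dots j}>0$ for all $i\ne j$, the factor $n-1$ may be omitted.*

(2) *If $\mathcal B$ is symmetric, then*

$$\bar\lambda_k-\rho\le\frac{2\Delta}{k+1}+2\Delta\sqrt{\frac{2\log(n(k+2))}{k+1}}.$$

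(3) *For every $\mathcal B$, with $\Gamma=\sum_{j=1}^{n-1}(m-1)^j$,*

$$\bar\lambda_k-\rho\le\frac\Delta{k+1}+2\Delta\sqrt{\frac{2\Gamma\log(k+1)}{k+1}}.$$

*Proof.* Here $\bar\lambda_0=2\Delta$. We use the inequality $u-v\le u\log(u/v)$ for $u\ge v>0$. By (2.9), any $z>0$ and $\mu>\Delta$ with $\bar\lambda(z)\le\mu$ satisfy

$$\bar\lambda_k-\mu\le2\Delta\sqrt{\frac{2\delta(\mathbf 1,z)}{k+1}}.\tag{4.1}$$

(1) Let $z$ be a positive eigenvector, labeled so that $z_1\ge\dots\ge z_n$. For $j<n$, irreducibility provides a positive entry with $i_1>j$ and $i_2,\dots,i_m\le j$. Hence

$$az_j^{m-1}\le\rho(\mathcal B)z_{i_1}^{m-1}\le\Delta z_{j+1}^{m-1}.$$

Thus $\delta(\mathbf 1,z)\le(n-1)\log(\Delta/a)$. If $B_{n1\dots1}>0$, a single such inequality gives $\delta(\mathbf 1,z)\le\log(\Delta/a)$. Now apply (2.12).

(2) For $x,y>0$, the arithmetic–geometric mean inequality gives

$$x_{i_1}\cdots x_{i_m}\le y_{i_1}\cdots y_{i_m}\,\frac1m\sum_{l=1}^m\Big(\frac{x_{i_l}}{y_{i_l}}\Big)^m.$$

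Multiply by the entries of $\mathcal A$, sum, and use symmetry. Taking the infimum over $y$, we obtain

$$\sum_ix_i(\mathcal Ax^{m-1})_i\le\inf_{y>0}\bar\lambda(y)\sum_ix_i^m=\rho\sum_ix_i^m.\tag{4.2}$$

Let $\mu=\rho(k+2)/(k+1)$, and consider the continuous order-preserving map

$$x\mapsto\Big(\big(1+x_i(\mathcal Ax^{m-1})_i\big)^{1/m}\mu^{-1/m}\Big)_i.$$

If $\bar\lambda(y)<\mu$, a sufficiently large multiple of $y$ is mapped below itself. The iterates from $0$ therefore increase to a fixed point $z$, which satisfies

$$\mu z_i^m=1+z_i(\mathcal Az^{m-1})_i.$$

It follows that $\bar\lambda(z)<\mu$ and $z_i^m\ge1/\mu$. Summing over $i$ and using (4.2) gives $\sum_iz_i^m\le n/(\mu-\rho)$. Hence

$$\delta(\mathbf 1,z)\le\log\frac{n\mu}{\mu-\rho}=\log(n(k+2)).$$

Since $\mu-\rho\le2\Delta/(k+1)$, (4.1) proves the claim.

(3) We use an elementary error bound in the spirit of Hoffman [10]. For each positive entry $B_\tau$, $\tau=(i_1,\dots,i_m)$, define

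$$d_\tau(v)=\frac{v_{i_2}+\dots+v_{i_m}}{m-1}-v_{i_1}.$$

Then $r_i(e^v)=\Delta+\sum_{\tau:\,i_1=i}B_\tau e^{d_\tau(v)}$. Given $\varepsilon>0$, choose $v^0$ with $r(e^{v^0})\le\rho+\varepsilon$, and put $L=\log(k+1)$. The set

$$V=\{v\ge0:\ d_\tau(v)\le\max\{d_\tau(v^0),-L\}\text{ for all }\tau\}$$

is closed and contains $v^0+t\mathbf 1$ for large $t$. Every $v\in V$ satisfies $r(e^v)\le\rho+\varepsilon+\Delta/(k+1)$.

Let $v$ minimize $\sum_iv_i$ on $V$. Relabel so that $v_1\ge\dots\ge v_n$, and put $D_j=v_1-v_j$. We claim that

$$D_{j+1}\le(m-1)(D_j+L).\tag{4.3}$$

This is clear if $v_j=v_{j+1}$. Otherwise, lower the first $j$ components by the same small amount. This preserves nonnegativity, and it increases $d_\tau$ only if $i_1\le j$ and $i_l>j$ for some $l\ge2$. By minimality, the constraint for some such $\tau$ is an equality. Therefore

$$-(m-1)L\le(m-1)d_\tau(v)\le(m-2)v_1+v_{j+1}-(m-1)v_j=(m-1)D_j-D_{j+1},$$

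which is (4.3). Since $D_1=0$, we get $D_n\le\Gamma L$. Apply (4.1) with $z^{[m-1]}=e^v$, and let $\varepsilon\to0$. $\square$

In (1) the number of steps needed for an error $\varepsilon\Delta$ grows only logarithmically with $\Delta/a$. In (2) and (3) it does not depend on the entries at all.

No such uniform statement holds for the lower bound. Take $n=2$, and add $\varepsilon$ to every entry of the diagonal tensor with diagonal $(1,1/2)$. The result is positive and symmetric, but for each fixed $k$ we have $\rho-\underline\lambda_k\to1/2$ as $\varepsilon\to0$. One can instead subtract the right-hand side in (2) or (3) from $\bar\lambda_k$. This gives a computable lower bound that converges uniformly.

### 4.1. An application

The adjacency tensor of an $m$-uniform hypergraph has the entry $1/(m-1)!$ at each ordering of each edge. It is symmetric, and $\Delta$ is the maximum degree. By Corollary 4.1(2), for $0<\varepsilon\le1/2$, Algorithm 2.1 gives an upper bound within $\varepsilon\Delta$ of the spectral radius after $O(\varepsilon^{-2}\log(n/\varepsilon))$ steps. The implied constant is absolute, and the hypergraph need not be connected.

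## 5. Conclusions

For nonnegative tensors with a positive diagonal, we have strengthened the monotonicity theorem of [15] to an entropy inequality that needs no irreducibility. For tensors with a positive eigenvector, it determines the worst-case error of both bounds over all dimensions, in the ranges stated in Theorem 3.2. For a single irreducible tensor and very large $k$, the known linear rates are better. The estimates here are uniform over the tensors.

Two questions remain open. The first concerns the condition on $\bar\lambda_0$ in Theorem 2.4(2). It is unnecessary for $m=2$: the first relation in (2.5) is then an equality, so the argument for the lower bound also applies to the upper bound. We do not know whether the condition can be removed for $m>2$. The second question is whether the rates in Corollary 4.1(2) and (3) can be improved. Our extremal tensors are nonsymmetric and their dimension grows with $k$, so they do not decide this.
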